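\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{algorithm}
\usepackage{natbib}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exm}{Example}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Merge}{\operatorname{Merge}}
\newcommand{\OPT}{\operatorname{OPT}}
\allowdisplaybreaks

\title{Between One Dictionary and Two:\\ Minimax Exponents for Lifelong Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a lifelong learner that commits to a dictionary of $K+r$ atoms before each task and competes with the best dictionary of $K$ atoms. We determine its minimax compound regret over $T$ tasks of $m$ examples, for every $r$. For the absolute loss, inputs of dimension at least $2K$ and $1\le r<K$, it is of order
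$m^{-1/2}+T^{-\frac12-\frac1{2(K-r)}}$.
Thus each spare atom improves the exponent until there are $2K-1$ atoms. We also obtain the exact order for every loss $|\hat y-y|^q$, $1\le q\le2$. The lower bounds hold for arbitrary within-task algorithms, and the same rates in $T$ govern learning-to-learn.
\end{abstract}

\section{INTRODUCTION}

A learner that meets many related tasks can summarize its experience in a few features and use only these on the next task. The features must be chosen before that task is seen. If the past supports two different sets of features equally well, the learner would like to keep both, but it may not have room for them. This paper asks what is gained by keeping one set and a \emph{part} of the other.

The question comes from the lifelong learning model of \citet{AMP}. Their method, EWA-LL, draws a representation before each task and passes it to a within-task algorithm of the user's choice. For dictionaries of $K$ atoms in $\R^d$ and Lipschitz losses, the regret bound is the within-task regret plus a term of order $\sqrt{Kd/T}\log T$, where $T$ is the number of tasks. They also consider averaging several draws, which multiplies the number of atoms. We let the learner use $K+r$ atoms, for any $r\ge0$, and keep their benchmark of $K$ atoms.

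The answer is a sequence of fractional rates. Take the loss $|\hat y-y|^q$ with $1\le q\le2$, and let $d\ge2K$ and $1\le r<K$. The optimal term in $T$ is $T^{-\gamma}$, where
\begin{equation}\label{eq:gamma}
\gamma=\min\left\{1,\ \max\left\{\frac12+\frac{q}{2(K-r)},\ \frac q2\right\}\right\}.
\end{equation}
When the two terms of the maximum are equal and less than $1$, there is also a logarithmic factor, which we determine. For $q=1$, the learners with $2K-1,2K-2,2K-3,\dots,K+1$ atoms have exponents $1,\frac34,\frac23,\dots,\frac{K}{2K-2}$. For $K\ge2$ and every $q<2$, the rate $1/T$ requires $2K-1$ atoms. At $q=2$ this number drops to $K+1$. The upper bounds hold for arbitrary data. The lower bounds in $T$ already hold for independent, noiseless linear regression tasks.

For a dictionary of limited size and unrestricted tasks, the earlier guarantees we know of are of order $1/\sqrt T$ at best \citep{MPR,AMP}. Convex formulations \citep{BHKL,DSCP} give efficient algorithms, but do not limit the number of features. \citet{RAC} obtain a term $1/T$ when learning a prior, in an oracle inequality with leading constant larger than one. Much more is known when all the optimal predictors lie in a common subspace \citep{TJJ,EM,CCK}. In that setting \citet{CLV} allow up to $2K$ features, so that the representation can be refined in polynomial time. We do not assume a common subspace.

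The closest idea is due to \citet{BGIKM}, who show that paying the smaller loss of two randomly drawn experts makes the cumulative regret bounded. Concatenating two dictionaries has the same effect, so the endpoint $r\ge K$ is, up to a logarithm, a consequence of their work. The lower bound at the other endpoint, $r=0$, is a version of the one for online PCA \citep{NKW}. Our contribution is the range in between, where to our knowledge neither the upper nor the lower bounds were known. To avoid losing logarithms we use a tree of exponential weights, following the algorithmic chaining of \citet{CGGG}. Its updates use mix losses \citep{REGK} and are similar to the nested weights of \citet{MMRZ}.

Section~\ref{sec:problem} describes the problem. Section~\ref{sec:algo} gives a meta-algorithm and bounds its regret in terms of the gain from merging two representations. Section~\ref{sec:dico} computes this gain for dictionaries. Section~\ref{sec:minimax} shows that the resulting rates are optimal, and Section~\ref{sec:ltl} treats learning-to-learn. The longer proofs are in the appendices.

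\section{PROBLEM}\label{sec:problem}

Task $t\in\{1,\dots,T\}$ is a sequence $\mathcal S_t=((x_{t,i},y_{t,i}))_{i\le m}$. The data are arbitrary, but fixed before the learner makes its random choices. Given a loss $\ell$, a representation $g$ and a class $\mathcal H$ of functions on the range of $g$, put
\[
L_t(g)=\inf_{h\in\mathcal H}\frac1m\sum_{i=1}^m\ell\big(h\circ g(x_{t,i}),y_{t,i}\big).
\]
As in \citet{AMP}, the compound regret of predictions $\hat y_{t,i}$ against a class $\mathcal G$ of representations is
\[
\mathcal R=\frac1{Tm}\sum_{t=1}^T\sum_{i=1}^m\ell(\hat y_{t,i},y_{t,i})-\inf_{g\in\mathcal G}\frac1T\sum_{t=1}^TL_t(g).
\]

In dictionary learning, the inputs lie in the Euclidean unit ball of $\R^d$ and the labels lie in $[-1,1]$. Let $\mathcal D_K$ be the set of $d\times K$ matrices whose columns, the \emph{atoms}, have unit norm. The benchmark uses $g(x)=D^\top x$ with $D\in\mathcal D_K$, and $h=\langle\theta,\cdot\rangle$ with $\|\theta\|\le1$. A learner \emph{with $r$ spare atoms} obeys two rules.
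\begin{itemize}
\item Before task $t$ it chooses $\hat D_t\in\mathcal D_{K+r}$, knowing $\mathcal S_1,\dots,\mathcal S_{t-1}$.
\item Its prediction $\hat y_{t,i}$ is a measurable function of $\hat D_t^\top x_{t,i}$, of all earlier examples, and of its own randomness.
\end{itemize}
So the only restriction on the within-task algorithm is that it sees the current input through $\hat D_t$. We write $\mathcal R^*(T,m)$ for the infimum over such learners of the supremum of $\E\mathcal R$ over the data.

We always assume $K+r<d$, since otherwise the learner can keep the whole input. Put
\[
s=\min\{K,d-K\},\qquad n=\max\{s-r,0\}.
\]
Two dictionaries span at most $K+s$ dimensions, so $n$ is the number of atoms that the learner lacks to keep both. We denote by $\Pi_V$ the orthogonal projection onto a subspace $V$.

\begin{exm}[Two competing dictionaries]\label{ex:two}
The following heuristic explains the exponents for the absolute loss. Take two orthogonal subspaces of dimension $K$. Each task picks one of them by a fair coin, and then a uniform direction in it. Suppose that a dictionary saves $u$ in loss if its span passes within distance $u$ of this direction, and saves nothing otherwise. The better subspace in hindsight saves about $u/2+u/\sqrt T$ per task. A learner holding one subspace and $r\ge1$ dimensions of the other saves about $u/2+u\cdot u^{K-r}$. The spare atoms fail to close the gap when $u^{K-r}$ is a small multiple of $1/\sqrt T$. This suggests a regret of order $T^{-1/2-1/(2(K-r))}$.
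\end{exm}

\section{ALGORITHM}\label{sec:algo}

In this section the class $\mathcal G$ is general. We suppose given a randomized operation $\Merge(g,g')$, which enlarges $g$ by a part of $g'$ without looking at the next task. Its output need not belong to $\mathcal G$, and comes with its own class $\mathcal H$. We make three assumptions.

\begin{description}
\item[(A1)] $\mathcal G$ is a metric space of diameter at most $1$. For $0<\delta\le1$, every subset of diameter at most $\delta$ can be partitioned into at most $N$ sets of diameter at most $\delta/4$. Moreover $|L_t(g)-L_t(g')|\le M\dist(g,g')$ for all $t$.
\item[(A2)] We always have $L_t(\Merge(g,g'))\le L_t(g)$. If $0<\delta\le1$, $\dist(g,g')\le\delta$ and $\Delta=L_t(g)-L_t(g')>0$, then
\[
L_t(g)-\E L_t(\Merge(g,g'))\ge\Delta\,\psi\Big(\frac{\Delta}{M\delta}\Big).
\]
Here $\psi:[0,1]\to[0,1]$ is such that $\psi(u)/u$ is nondecreasing.
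\item[(A3)] Given any output $\hat g$ of $\Merge$, the within-task algorithm has average loss at most $L_t(\hat g)+\beta(m)$ on task $t$.
\end{description}

\subsection{EWA-LL with Partial Merging}

Let $J=1+\lfloor\log_4T\rfloor$. Repeated use of (A1) gives a tree of depth $J$ whose nodes are nonempty subsets of $\mathcal G$. The root is $\mathcal G$, the nodes at level $j$ have diameter at most $\delta_j=4^{-j}$, and each inner node is partitioned by at most $N$ children. We identify each leaf with one of its elements. Algorithm~\ref{alg:main} draws two leaves that agree down to a random level, and merges them.

\begin{algorithm}[t]
\caption{EWA-LL with partial merging}\label{alg:main}
\begin{description}
\item[Input] A parameter $\eta\in(0,1/10]$ and a within-task algorithm. Put $\eta_j=2^j\eta/M$. At each inner node $v$, let $p_1(\cdot\mid v)$ be uniform on the children.
\item[Loop] For $t=1,\dots,T$:
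\begin{description}
\item[i] Draw a path $v_0,\dots,v_J$ from the root with transitions $p_t$. Let $g$ be its leaf.
\item[ii] Independently, draw $j\ge0$ with probability $2^{-j-1}$. If $j<J$, draw a fresh path from $v_j$ and let $g'$ be its leaf. Otherwise let $g'=g$.
\item[iii] Run the within-task algorithm with $\hat g_t=\Merge(g,g')$.
\item[iv] Put $\Lambda_t=L_t$ at the leaves. Going up the tree, for each node $v$ at each level $k<J$, with children $c$, put
\[
\Lambda_t(v)=-\frac1{\eta_k}\log\sum_cp_t(c\mid v)e^{-\eta_k\Lambda_t(c)},
\]
\[
p_{t+1}(c\mid v)=p_t(c\mid v)\,e^{-\eta_k(\Lambda_t(c)-\Lambda_t(v))}.
\]
\end{description}
\end{description}
\end{algorithm}

\subsection{Bounding the Expected Regret}

\begin{thm}\label{thm:general}
Under (A1)--(A3), Algorithm~\ref{alg:main} satisfies
\[
\E\mathcal R\le\beta(m)+M\left\{\frac{2\log N}{\eta T}+\frac1T+\sup_{0\le u\le1}u\big(8\eta u-\psi(u)\big)\right\}.
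\]
\end{thm}

The proof is in Appendix~\ref{app:upper}. Inside the supremum, $8\eta u^2$ is the usual variance cost of exponential weights, and $u\psi(u)$ is what merging recovers. Choose $u_0$ with $\psi(u_0)>0$ and take $\eta=\psi(u_0)/(10u_0)$, which is at most $\psi(1)/10\le1/10$. The expression in the supremum is nonpositive for $u\ge u_0$, and at most $8\eta u_0^2$ for $u\le u_0$. Hence
\begin{equation}\label{eq:tuned}
\E\mathcal R\le\beta(m)+M\left\{u_0\psi(u_0)+\frac{20u_0\log N}{\psi(u_0)T}+\frac1T\right\}.
\end{equation}

\section{APPLICATION TO DICTIONARY LEARNING}\label{sec:dico}

In this section $\mathcal G$ consists of the dictionaries with $K$ orthonormal atoms, and $\mathcal H$ of the linear functions of norm at most $B$. Then $L_t$ depends only on the span $V$ of the dictionary:
\[
L_t(V)=\min_{w\in V,\ \|w\|\le B}f_t(w),\qquad f_t(w)=\frac1m\sum_{i=1}^m\ell(\langle w,x_{t,i}\rangle,y_{t,i}).
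\]
For $D\in\mathcal D_K$ and $\|\theta\|\le1$ we have $\|D\theta\|\le\sqrt K$. So a regret bound with $B=\sqrt K$ also holds against the benchmark of Section~\ref{sec:problem}.

We assume that $\ell(\cdot,y)$ is convex on $\R$. We also assume that for some $q\in[1,2]$, all $z,z'\in[-B,B]$ and every subgradient $\ell'$ of $\ell(\cdot,y)$ at $z$,
\begin{equation}\label{eq:smooth}
|\ell'|\le\Phi,\qquad\ell(z',y)\le\ell(z,y)+\ell'\cdot(z'-z)+H|z'-z|^q.
\end{equation}
Every convex $\Phi$-Lipschitz loss satisfies this with $q=1$ and $H=2\Phi$. The loss $|z-y|^q$ satisfies it with $\Phi=q(B+1)^{q-1}$ and $H=2$.

Put $M=\Phi B+HB^q$ and $\dist(D,D')=\min\{1,\|D-D'\|_{\rm op}\}$. The function $f_t$ is $\Phi$-Lipschitz on the ball of radius $B$, and all values of $L_t$ lie in $[f_t(0)-\Phi B,f_t(0)]$. So $L_t$ is $M$-Lipschitz. A subset of $\mathcal G$ of diameter at most $\delta\le1$ lies in an operator norm ball of radius $\delta$ in $\R^{d\times K}$. By comparing volumes, it is covered by at most $17^{Kd}$ balls of radius $\delta/8$. Thus (A1) holds with $\log N\le3Kd$.

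\subsection{Merging Two Dictionaries}

Given the spans $V$ and $V'$, choose a subspace $E\supset V+V'$ of dimension $K+s$, and let $F=E\cap V^\perp$. Draw a uniformly random subspace $U\subset F$ of dimension $\min\{r,s\}$. We define $\Merge$ to be an orthonormal basis of
\[
W=V+U,
\]
completed arbitrarily to $K+r$ orthonormal atoms if $r>s$.

To describe the gain, put
\[
a=\max\left\{1,\ \min\left\{\frac nq,\frac1{q-1}\right\}\right\},
\]
where $1/0=\infty$. We call $(n,q)$ \emph{critical} if $n/q=1/(q-1)>1$. In that case $a=n-1\ge2$. Let
\[
\psi_q(u)=\begin{cases}u^a\log(e/u)&\text{in the critical case,}\\u^a&\text{otherwise.}\end{cases}
\]
This is an increasing bijection of $[0,1]$, and $\psi_q(u)/u$ is nondecreasing.

\begin{lem}\label{lem:merge}
For $r\ge1$, (A2) holds with $\psi=\frac14\,8^{-n}\psi_q$.
\end{lem}

The proof is in Appendix~\ref{app:upper}. The two terms in the definition of $a$ correspond to two ways of gaining. With probability of order $u^{n/q}$, the subspace $U$ nearly contains the one direction that the task needs, and a fixed fraction of $\Delta$ is recovered. A typical $U$ allows only a short step, which recovers a fraction $u^{1/(q-1)}$. The second effect is familiar from greedy convex approximation \citep{DGDS}. In the critical case all intermediate step lengths contribute equally, which produces the logarithm.

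\subsection{Regret Bounds}

For $\tau\ge1$, define
\begin{equation}\label{eq:rho}
\rho(\tau)=\begin{cases}\tau^{-1/2}&\text{if }r=0,\\\tau^{-1/2}\,\psi_q^{-1}(\tau^{-1/2})&\text{if }r\ge1.\end{cases}
\end{equation}
For $r\ge1$, this equals $\tau^{-\frac12-\frac1{2a}}$ outside the critical case, which is the exponent~\eqref{eq:gamma}. In the critical case it is of order $\tau^{-q/2}(\log e\tau)^{-(q-1)}$.

\begin{thm}\label{thm:upper}
Assume \eqref{eq:smooth}, (A3) and $T\ge Kd$. For a suitable $\eta$, Algorithm~\ref{alg:main} satisfies
\[
\E\mathcal R\le\beta(m)+C\,8^nM\,\rho\Big(\frac T{Kd}\Big),
\]
where $C$ is an absolute constant. The factor $8^n$ can be omitted if $q=1$ or $r=0$.
\end{thm}

\begin{proof}
Let $\tau=T/(Kd)$. For any $r$, Theorem~\ref{thm:general} with $\psi=0$ and $\eta=\tau^{-1/2}/10$ gives
\begin{equation}\label{eq:slow}
\E\mathcal R\le\beta(m)+62M\tau^{-1/2}.
\end{equation}
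This settles $r=0$. For $r\ge1$, apply Lemma~\ref{lem:merge} and \eqref{eq:tuned} with $u_0=\psi_q^{-1}(\tau^{-1/2})$. Since $u_0\ge\tau^{-1/2}$, each term in braces is at most $C8^nu_0\tau^{-1/2}$.

If $q=1$ and $r,n\ge1$, then $\psi(u)=\frac14(u/8)^n$. Take instead $u_0=8\tau^{-1/(2n)}$. Use \eqref{eq:tuned} if $u_0\le1$, and \eqref{eq:slow} if $u_0>1$. Both give $\beta(m)+CMu_0\tau^{-1/2}$.
\end{proof}

Projected online gradient descent \citep{Zin}, started at $0$ with step $B/(\Phi\sqrt m)$, has $\beta(m)=\Phi B/\sqrt m$. We obtain the following bound, which covers the absolute and hinge losses.

\begin{cor}\label{cor:lip}
Let $\ell$ be convex and $\Phi$-Lipschitz, $d\ge2K$, $1\le r<K$ and $T\ge Kd$. With projected online gradient descent within tasks and an absolute constant $C$,
\[
\E\mathcal R\le\frac{\Phi B}{\sqrt m}+C\,\Phi B\left(\frac{Kd}T\right)^{\frac12+\frac1{2(K-r)}}.
\]
\end{cor}

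\begin{rmk}
If $\mathcal G$ is a finite set of at least two orthonormal dictionaries, we can use the discrete metric and $N=|\mathcal G|$. Both results then hold with $\log|\mathcal G|$ in place of $Kd$.
\end{rmk}

\section{MINIMAX RATES}\label{sec:minimax}

From now on $\ell(z,y)=|z-y|^q$, the benchmark is that of Section~\ref{sec:problem}, and $c,C$ denote positive constants depending only on $d$ and $q$.

A lower bound has to address two possibilities ignored in Example~\ref{ex:two}. The learner may choose a subspace in any position relative to the two candidates. It may also apply a nonlinear function to its features, and so amplify a signal that a bounded linear predictor cannot use. For a distribution $P$ of $(x,y)$, we therefore consider the Bayes risk given the features,
\[
R_P(W)=\inf_{h\ \rm measurable}\E_P\,|h(\Pi_Wx)-y|^q.
\]
An \emph{environment} $Q$ is a distribution over such $P$. Put
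\[
\OPT(Q)=\inf_{D\in\mathcal D_K}\E_{P\sim Q}\inf_{\|\theta\|\le1}\E_P\,|\langle\theta,D^\top x\rangle-y|^q.
\]

\begin{prop}\label{prop:lower}
For every $T\ge1$ there is a finite family of environments $(Q_\omega)$ with the following property. Draw $\omega$ uniformly, and then $P_1,\dots,P_T,P$ independently from $Q_\omega$. If $W$ has dimension at most $K+r$ and is a possibly randomized function of $P_1,\dots,P_T$, then
\[
\E\big[R_P(W)-\OPT(Q_\omega)\big]\ge c\,\rho(T).
\]
In every task of these environments, $y=\langle w,x\rangle$ for some $w$ with $\|w\|\le1$.
\end{prop}

The proof is in Appendix~\ref{app:lower}. We can now state the main result. Let $\beta_1(m)=m^{-1/2}$, and $\beta_q(m)=\log(m+1)/m$ for $1<q\le2$.

\begin{thm}\label{thm:main}
Let $K\ge1$, $r\ge0$, $K+r<d$ and $1\le q\le2$. For all $T,m\ge1$,
\[
c\,\big(\beta_q(m)+\rho(T)\big)\le\mathcal R^*(T,m)\le C\,\big(\beta_q(m)+\rho(T)\big).
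\]
\end{thm}

\begin{proof}
For the upper bound take $B=\sqrt K$. If $q=1$, use online gradient descent within tasks. If $q>1$, the loss is $\zeta$-exp-concave on $[-B,B]$ with $\zeta=(q-1)/(q(B+1)^q)$. On a compact convex set of dimension $k$, continuous exponential weights have cumulative regret at most $k(1+\log(m+1))/\zeta$ for such losses \citep{HAK}. So in both cases $\beta(m)\le C\beta_q(m)$.

If $T\ge Kd$, apply Theorem~\ref{thm:upper}. Since $\psi_q(u)/u$ is nondecreasing, we have $\rho(T/(Kd))\le Kd\,\rho(T)$. If $T<Kd$, the trivial bound $\beta(m)+\Phi B$ suffices.

For the lower bound, draw $\omega$ and $P_1,\dots,P_T$ as in Proposition~\ref{prop:lower}, and draw $\mathcal S_t$ i.i.d.\ from $P_t$. Let $W_t$ be the span of $\hat D_t$. Given $P_t$, the earlier examples and the learner's randomness, the pair $(x_{t,i},y_{t,i})$ has law $P_t$. Its conditional expected loss is therefore at least $R_{P_t}(W_t)$. Now $W_t$ is a randomized function of $P_1,\dots,P_{t-1}$, so
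\[
\E R_{P_t}(W_t)\ge\E\OPT(Q_\omega)+c\rho(T).
\]
The expected loss of the benchmark is at most $\E\OPT(Q_\omega)$, because the expectation of an infimum is at most the infimum of the expectations. Hence some fixed data sequence has $\E\mathcal R\ge c\rho(T)$. The remaining bound $\mathcal R^*\ge c\beta_q(m)$ is classical, and is recalled in Lemma~\ref{lem:within}.
\end{proof}

Table~\ref{tab} gives the exponents in an example.

\begin{table}[h]
\centering
\begin{tabular}{c|ccccc}
number of atoms&5&6&7&8&9\\\hline
$q=1$&$1/2$&$5/8$&$2/3$&$3/4$&$1$\\
$q=5/4$&$1/2$&$21/32$&$17/24$&$13/16$&$1$\\
$q=7/4$&$1/2$&$7/8$&$7/8$&$15/16$&$1$\\
$q=2$&$1/2$&$1$&$1$&$1$&$1$
\end{tabular}
\caption{The exponent $\gamma$ in $\rho(T)=T^{-\gamma}$, for $K=5$ and $d\ge10$.}\label{tab}
\end{table}

\section{LEARNING-TO-LEARN}\label{sec:ltl}

Suppose that $P_1,\dots,P_T$ are drawn from an unknown environment $Q$, and that the learner receives $m$ i.i.d.\ examples from each, all at once. It outputs $\hat D\in\mathcal D_{K+r}$. It then receives $m$ examples from a new task $P\sim Q$, and must predict the label of a fresh pair $(x,y)\sim P$, seeing $x$ through $\hat D$. Let $\mathcal E^*(T,m)$ be the minimax value of $\E|\hat y-y|^q-\OPT(Q)$.

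\begin{thm}
Under the assumptions of Theorem~\ref{thm:main},
\[
c\,\rho(T)\le\mathcal E^*(T,m)\le C\big(\beta_q(m)+\rho(T)\big).
\]
\end{thm}

\begin{proof}
The lower bound follows from Proposition~\ref{prop:lower}, applied to the span of $\hat D$. For the upper bound we use the online-to-batch conversion of \citet[Section~6]{AMP}. Run the online learner on the training tasks, draw $t\le T$ and $i\le m$ uniformly, and output $\hat D_t$. On the new task, use the within-task predictor obtained after $i-1$ examples. The new task has the same law as task $t$, and both are independent of $\hat D_t$. So the risk equals the expected average online loss, which is at most $\OPT(Q)+\E\mathcal R$.
\end{proof}

In particular, the fractional exponents are not caused by adversarial tasks or by small samples. They persist when the tasks are independent and their distributions are revealed exactly.

\section{CONCLUDING REMARKS}

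We determined the order of the compound regret in $T$ and $m$ for every dictionary size between $K$ and $d-1$. For Lipschitz losses, each of the first $s-1$ spare atoms improves the exponent, and it is optimal to fill the spare atoms with random directions from a second plausible dictionary.

The result has three limits. The term in $T$ dominates only when $m$ is large enough. The upper and lower bounds do not match in their dependence on $K$ and $d$. Finally, Algorithm~\ref{alg:main} may maintain a tree of size exponential in $Kd$, and we do not know whether an efficient algorithm attains the same exponents.

\begin{thebibliography}{99}\small

\bibitem[Alquier et~al.(2017)]{AMP}
P.~Alquier, T.~T. Mai and M.~Pontil. Regret bounds for lifelong learning. \emph{AISTATS}, 2017. arXiv:1610.08628.

\bibitem[Bhaskara et~al.(2023)]{BGIKM}
A.~Bhaskara, S.~Gollapudi, S.~Im, K.~Kollias and K.~Munagala. Online learning and bandits with queried hints. \emph{ITCS}, 2023. arXiv:2211.02703.

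\bibitem[Bullins et~al.(2019)]{BHKL}
B.~Bullins, E.~Hazan, A.~Kalai and R.~Livni. Generalize across tasks: efficient algorithms for linear representation learning. \emph{ALT}, 2019.

\bibitem[Cai et~al.(2026)]{CCK}
T.~Cai, A.~Chakraborty and S.~Kpotufe. The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713, 2026.

\bibitem[Cao et~al.(2022)]{CLV}
X.~Cao, W.~Liu and S.~Vempala. Provable lifelong learning of representations. \emph{AISTATS}, 2022. arXiv:2110.14098.

\bibitem[Cesa-Bianchi et~al.(2017)]{CGGG}
N.~Cesa-Bianchi, P.~Gaillard, C.~Gentile and S.~Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. \emph{COLT}, 2017.

\bibitem[Denevi et~al.(2019)]{DSCP}
G.~Denevi, D.~Stamos, C.~Ciliberto and M.~Pontil. Online-within-online meta-learning. \emph{NeurIPS}, 2019.

\bibitem[de~Rooij et~al.(2014)]{REGK}
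S.~de~Rooij, T.~van Erven, P.~Gr\"unwald and W.~Koolen. Follow the leader if you can, hedge if you must. \emph{JMLR}, 15, 2014.

\bibitem[Donahue et~al.(1997)]{DGDS}
M.~Donahue, L.~Gurvits, C.~Darken and E.~Sontag. Rates of convex approximation in non-Hilbert spaces. \emph{Constructive Approximation}, 13, 1997.

\bibitem[Even and Massouli\'e(2025)]{EM}
M.~Even and L.~Massouli\'e. Meta-learning of shared linear representations beyond well-specified linear regression. arXiv:2501.18975, 2025.

\bibitem[Gill and Levit(1995)]{GL}
R.~Gill and B.~Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1, 1995.

\bibitem[Hazan et~al.(2007)]{HAK}
E.~Hazan, A.~Agarwal and S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69, 2007.

\bibitem[Martin et~al.(2022)]{MMRZ}
M.~Martin, P.~Mertikopoulos, T.~Rahier and H.~Zenati. Nested bandits. \emph{ICML}, 2022.

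\bibitem[Maurer et~al.(2016)]{MPR}
A.~Maurer, M.~Pontil and B.~Romera-Paredes. The benefit of multitask representation learning. \emph{JMLR}, 17, 2016.

\bibitem[Nie et~al.(2016)]{NKW}
J.~Nie, W.~Kot{\l}owski and M.~Warmuth. Online PCA with optimal regret. \emph{JMLR}, 17, 2016.

\bibitem[Riou et~al.(2023)]{RAC}
C.~Riou, P.~Alquier and B.-E. Ch\'erief-Abdellatif. Bayes meets Bernstein at the meta level: an analysis of fast rates in meta-learning with PAC-Bayes. arXiv:2302.11709, 2023.

\bibitem[Tripuraneni et~al.(2021)]{TJJ}
N.~Tripuraneni, C.~Jin and M.~Jordan. Provable meta-learning of linear representations. \emph{ICML}, 2021.

\bibitem[Zinkevich(2003)]{Zin}
M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.

\end{thebibliography}

\appendix

\section{Proofs of the Upper Bounds}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
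By rescaling, assume $M=1$.

\emph{Step 1: the mix loss competes with $\mathcal G$.} If $c$ is a child of a node $v$ at level $j$, then
\[
1\ge p_{T+1}(c\mid v)\ge N^{-1}\exp\Big(\eta_j\sum_t(\Lambda_t(v)-\Lambda_t(c))\Big).
\]
So $\sum_t(\Lambda_t(v)-\Lambda_t(c))\le(\log N)/\eta_j$. Add these inequalities along the path from the root $v_0$ to a leaf. Every $g\in\mathcal G$ is within distance $\delta_J\le1/T$ of a leaf, so
\begin{equation}\label{eq:mix}
\sum_t\Lambda_t(v_0)\le\inf_{g\in\mathcal G}\sum_tL_t(g)+\frac{2\log N}\eta+1.
\end{equation}

\emph{Step 2: the cost of drawing one leaf.} Fix $t$ and drop it from the notation. For the random path $v_0,\dots,v_J$ with leaf $g$, put
\[
Y_j=\Lambda(v_{j+1})-\Lambda(v_j),\qquad\mu_j=\E[L(g)\mid v_j],\qquad G_j=\mu_j-\Lambda(v_j),
\]
and $\sigma_j^2=\E\operatorname{Var}(L(g)\mid v_j)$. By induction, $\Lambda(v)$ lies between the extreme values of $L$ on the leaves below $v$. Hence $|Y_j|\le\delta_j$, $|G_j|\le\delta_j$ and $|\eta_jY_j|\le1$.

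By definition, $\E[e^{-\eta_jY_j}\mid v_j]=1$. Since $1-x\le e^{-x}\le1-x+x^2$ on $[-1,1]$,
\[
0\le\E[Y_j\mid v_j]\le\eta_j\E[Y_j^2\mid v_j].
\]
As $G_j=\sum_{i=j}^{J-1}\E[Y_i\mid v_j]$, we get $G_j\ge0$ and $\E G_j\le G_0$. Thus $\E G_j^2\le\delta_jG_0$.

Write $Y_j=(\mu_{j+1}-\mu_j)+(G_j-G_{j+1})$. We have $\E(\mu_{j+1}-\mu_j)^2\le\sigma_j^2$ and $(G_j-G_{j+1})^2\le G_j^2+G_{j+1}^2$. Therefore $\E Y_j^2\le2\sigma_j^2+\frac52\delta_jG_0$. Using $\sum_j\eta_j\delta_j\le2\eta$,
\[
G_0\le\sum_{j<J}\eta_j\E Y_j^2\le2\sum_{j<J}\eta_j\sigma_j^2+5\eta G_0.
\]
Since $\eta\le1/10$, it follows that
\begin{equation}\label{eq:gap}
\E L(g)-\Lambda(v_0)=G_0\le4\sum_{j<J}\eta_j\sigma_j^2.
\end{equation}

\emph{Step 3: the gain from merging.} Let $g_j'$ be a conditionally independent copy of $g$ given $v_j$. Put $u_j=(L(g)-L(g_j'))_+/\delta_j\in[0,1]$. By symmetry $\sigma_j^2=\delta_j^2\E u_j^2$, so the right side of \eqref{eq:gap} is $4\eta\sum_{j<J}8^{-j}\E u_j^2$. By (A2),
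\[
\E L(g)-\E L(\hat g)\ge\sum_{j<J}2^{-j-1}\delta_j\E[u_j\psi(u_j)]=\frac12\sum_{j<J}8^{-j}\E[u_j\psi(u_j)].
\]
Subtracting,
\[
\E L(\hat g)-\Lambda(v_0)\le\frac12\sum_{j<J}8^{-j}\E\big[u_j(8\eta u_j-\psi(u_j))\big]\le\sup_{0\le u\le1}u(8\eta u-\psi(u)),
\]
because the supremum is nonnegative. Sum over $t$, and use \eqref{eq:mix} and (A3).
\end{proof}

The following integral appears in both the upper and the lower bound:
\[
I(u)=\int_0^1\min\{1,u\sigma^{1-q}\}^{n/q}\,{\rm d}\sigma,\qquad0<u\le1.
\]

\begin{lem}\label{lem:I}
We have $I\ge\psi_q$. If $a>1$, then also $I\le C\psi_q$, where $C$ depends only on $n$ and $q$.
\end{lem}

\begin{proof}
If $q=1$, then $I(u)=u^n$. Let $q>1$ and $\sigma_0=u^{1/(q-1)}$. The integrand equals $1$ on $(0,\sigma_0]$ and is at least $u^{n/q}$ everywhere. So $I(u)\ge\max\{\sigma_0,u^{n/q}\}\ge u^a$. With $\kappa=n(q-1)/q$, direct integration gives
\[
I(u)=\sigma_0+\frac{u^{n/q}-\sigma_0}{1-\kappa}\quad\text{if }\kappa\ne1,\qquad I(u)=\sigma_0\log(e/\sigma_0)\quad\text{if }\kappa=1.
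\]
When $a>1$ we have $\max\{\sigma_0,u^{n/q}\}=u^a$, and $\kappa=1$ is the critical case. The remaining claims follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:merge}]
Drop the index $t$. Since $W\supset V$, we have $L(W)\le L(V)$. If $n=0$, then $W\supset V'$ and the gain is at least $\Delta$. So assume $n\ge1$, and put $u=\Delta/(M\delta)\in(0,1]$. Let $w_0$ and $w'$ attain $L(V)$ and $L(V')$. Since $\|\Pi_Fw'\|$ is the distance from $w'$ to $V$, it is at most $B\delta$.

Fix $\sigma\in(0,1]$, and let $w^*$ minimize $f$ on the convex set
\[
\{w\in E:\ \|w\|\le B,\ \|\Pi_Fw\|\le\sigma B\delta\}.
\]
The point $w^*$ does not depend on $U$. The set contains $(1-\sigma)w_0+\sigma w'$, so by convexity
\[
G:=L(V)-f(w^*)\ge\sigma\Delta.
\]
Put $b=\Pi_Fw^*$. The origin is strictly feasible, so the Karush--Kuhn--Tucker conditions give $\xi\in\partial f(w^*)$ and $\lambda_1,\lambda_2\ge0$ such that
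\[
\Pi_E\xi=-\lambda_1w^*-\lambda_2b,\qquad\lambda_1=0\text{ unless }\|w^*\|=B.
\]
If $\|w^*\|=B$, then $\|w^*\|\ge\|w_0\|$, and so
$\langle w^*,w^*-w_0\rangle\ge\frac12\|w^*-w_0\|^2\ge\frac12\|b\|^2$. In all cases, therefore,
\begin{equation}\label{eq:kkt}
G\ge\langle\xi,w_0-w^*\rangle=\lambda_1\langle w^*,w^*-w_0\rangle+\lambda_2\|b\|^2\ge\tfrac12(\lambda_1+\lambda_2)\|b\|^2.
\end{equation}

Let $e=b-\Pi_Ub$ and write $\|e\|=Z\|b\|$, with $Z=0$ if $b=0$. The vector $w^*-e=\Pi_Ww^*$ lies in $W$ and has norm at most $B$. Also $\langle w^*,e\rangle=\langle b,e\rangle=\|e\|^2$. By \eqref{eq:smooth}, averaged over the examples, and by \eqref{eq:kkt},
\[
L(W)\le f(w^*)-\langle\xi,e\rangle+H\|e\|^q\le f(w^*)+2GZ^2+H(\sigma B\delta Z)^q.
\]
Since $H(B\delta)^q\le M\delta$, this gives
\[
L(V)-L(W)\ge G(1-2Z^2)-M\delta\,\sigma^qZ^q.
\]
Put $z_\sigma=\min\{1,u\sigma^{1-q}\}^{1/q}$. If $Z\le z_\sigma/4$, the right side is at least $\sigma\Delta/2-\sigma\Delta/4=\sigma\Delta/4$.

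It remains to bound the probability of this event, which is $1$ if $b=0$. If $b\ne0$, then $Z^2$ has the ${\rm Beta}(n/2,r/2)$ law. For fixed $n$, this law is stochastically largest at $r=1$. In that case $Z=\sin\vartheta$, where $\vartheta$ has density proportional to $\sin^{n-1}\vartheta$ on $[0,\pi/2]$. So for $z\in[0,1]$,
\[
\Prob(Z\le z)\ge\frac2\pi\int_0^{\arcsin z}\sin^{n-1}\vartheta\cos\vartheta\,{\rm d}\vartheta=\frac{2z^n}{\pi n}\ge\Big(\frac z2\Big)^n.
\]
Hence $\Prob\big(L(V)-L(W)\ge\sigma\Delta/4\big)\ge8^{-n}z_\sigma^n$ for every $\sigma\in(0,1]$. Integrating over $\sigma$ gives
$\E[L(V)-L(W)]\ge\frac14\,8^{-n}\Delta\,I(u)$, and Lemma~\ref{lem:I} concludes the proof.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

In each construction the inputs lie in a coordinate subspace $\R^p\subset\R^d$. For such inputs, $\Pi_Wx$ is a function of $\Pi_{W'}x$, where $W'=\Pi_{\R^p}W$. We may thus assume $W\subset\R^p$, and we take orthogonal complements within $\R^p$.

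\subsection{Tasks That Require One Precise Direction}

In this subsection $r\ge1$, $n\ge1$ and $p=K+s$. Fix $u\in(0,1]$. For a unit vector $w\in\R^p$, let $\chi$ be the uniform probability on the centered ball of radius $1/2$ in $w^\perp$. Put
\[
k(v)=(\tfrac14-\|v\|)_+,\qquad\alpha=2\int k\,{\rm d}\chi,\qquad\varepsilon=\frac{\alpha u^{1/q}}8.
\]
The number $\alpha\in(0,1/2]$ depends only on $p$. The task $P^w$ is defined as follows. Draw $v\sim\chi$. Given $v$, let $\xi$ equal $1$ or $-1$ with probability $k(v)$ each, and $0$ otherwise. Set
\[
x=v+\varepsilon\xi w,\qquad y=\varepsilon\xi=\langle w,x\rangle.
\]
Then $\|x\|\le1$. The predictor $w$ has risk $0$, and the zero predictor has risk $\alpha\varepsilon^q$. Below, $\sigma$ is uniform on $[0,1]$ and independent of everything else.

\begin{lem}\label{lem:task}
For every subspace $W$, with $\theta=\|\Pi_{W^\perp}w\|$,
\[
R_{P^w}(W)\ge\alpha\varepsilon^q\big(1-\Prob(\sigma^{q-1}\theta^q\le u)\big).
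\]
\end{lem}

\begin{proof}
The claim is trivial if $\theta^q\le u$, so assume $\theta^q>u$. The vector
$z=\varepsilon(w-\theta^{-2}\Pi_{W^\perp}w)$ satisfies
\[
z\in w^\perp,\qquad\Pi_Wz=\varepsilon\Pi_Ww,\qquad\|z\|^2=\varepsilon^2(\theta^{-2}-1).
\]
In particular $8\|z\|\le\alpha u^{1/q}/\theta<1$. Moreover $\Pi_Wx=\Pi_Wv'$, where $v'=v+\xi z$. So it suffices to consider predictors of the form $\varepsilon h(v')$.

With respect to $\chi$, the joint law of $(v',\xi)$ has density $1-2k(v')\ge1/2$ on $\{\xi=0\}$. On $\{\xi=\pm1\}$ it has density $k_\pm(v')=k(v'\mp z)$, since these translates are supported in the ball of radius $1/2$. We have $\int(k_++k_-)\,{\rm d}\chi=\alpha$ and $|k_+-k_-|\le2\|z\|$. Using $|1\mp h|^q\ge1\mp qh$ and $q\le2$, the risk divided by $\varepsilon^q$ is at least
\[
\int\Big[\tfrac12|h|^q+k_+|1-h|^q+k_-|1+h|^q\Big]{\rm d}\chi\ \ge\ \alpha-\sup_{t\ge0}\big(4\|z\|t-\tfrac12t^q\big).
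\]
For $q=1$ the supremum is $0$. For $q>1$, only $t<(8\|z\|)^{1/(q-1)}$ gives a positive value, so the supremum is at most
\[
(8\|z\|)^{q/(q-1)}\le\alpha\,(u/\theta^q)^{1/(q-1)}=\alpha\,\Prob(\sigma^{q-1}\theta^q\le u).\qedhere
\]
\end{proof}

Let $A_+={\rm span}(e_1,\dots,e_K)$ and $A_-={\rm span}(e_{s+1},\dots,e_{K+s})$. Since $s\le K$, each contains the orthogonal complement of the other. For $w$ uniform on the unit sphere of $A_\pm$, put
\[
h_\pm(W)=\Prob\big(\sigma^{q-1}\|\Pi_{W^\perp}w\|^q\le u\big).
\]
The next lemma says that no subspace does much better than serving one of the two families.

\begin{lem}\label{lem:geom}
There is $u_1>0$, depending only on $K$ and $q$, such that for $u\le u_1$ and $\dim W\le K+r$,
\[
h_+(W)+h_-(W)\le1+C\,I(u).
\]
\end{lem}

\begin{proof}
Let $w_1$ be a coordinate of a uniform unit vector in $\R^K$. Choose $u_1>0$ such that $\Prob(\sigma^{q-1}|w_1|^q\le2^qu_1)\le1/2$. If both $h_+$ and $h_-$ are at most $1/2$, there is nothing to prove. By symmetry, assume $h_+(W)>1/2$.

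Every unit vector $\nu\in W^\perp$ then satisfies $\|\Pi_{A_+}\nu\|\le1/2$. Indeed, otherwise let $\nu'=\Pi_{A_+}\nu/\|\Pi_{A_+}\nu\|$. For all $w\in A_+$ we would have $\|\Pi_{W^\perp}w\|\ge|\langle w,\nu\rangle|\ge\frac12|\langle w,\nu'\rangle|$, and hence $h_+(W)\le1/2$.

Since $A_+^\perp\subset A_-$, it follows that $\|\Pi_{A_-}\nu\|\ge\frac12\|\nu\|$ for all $\nu\in W^\perp$. As $\dim W^\perp\ge n$, the image $\Pi_{A_-}W^\perp$ contains a subspace $S$ of dimension $n$. Each unit vector of $S$ equals $\Pi_{A_-}\nu$ for some $\nu\in W^\perp$ with $\|\nu\|\le2$. Hence
\[
\|\Pi_Sw\|\le2\|\Pi_{W^\perp}w\|\qquad\text{for all }w\in A_-.
\]
For $w$ uniform on the unit sphere of $A_-$, the variable $\|\Pi_Sw\|^2$ has the ${\rm Beta}(n/2,(K-n)/2)$ law. So $\Prob(\|\Pi_{W^\perp}w\|\le t)\le C\min\{1,t\}^n$ for all $t>0$. Taking $t=(u\sigma^{1-q})^{1/q}$ and integrating over $\sigma$ gives $h_-(W)\le CI(u)$.
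\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

We use the standard two-point testing bound. Put $b=1/(3\sqrt T)$. Suppose that $Q_1$ and $Q_{-1}$ are mixtures of the same components, and that the Kullback--Leibler divergence between their weight vectors is at most $b\log\frac{1+b}{1-b}\le3b^2$. By Pinsker's inequality, the two laws of $(P_1,\dots,P_T)$ are at total variation distance at most $\sqrt{3Tb^2/2}<1/2$. So for $\omega$ uniform on $\{-1,1\}$ and any randomized function $X\in[-1,1]$ of $P_1,\dots,P_T$,
\begin{equation}\label{eq:test}
|\E[\omega X]|\le1/2.
\end{equation}

\emph{Case 1: $r\ge1$ and $a>1$.} Here $n\ge2$. Under $Q_\omega$, choose $A_+$ with probability $(1+\omega b)/2$ and $A_-$ otherwise. Draw $w$ uniformly on the unit sphere of the chosen subspace, and take the task $P^w$. An orthonormal basis of the more likely subspace shows that
\[
\OPT(Q_\omega)\le\alpha\varepsilon^q(1-b)/2.
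\]
By Lemma~\ref{lem:task}, for every fixed $W$,
\[
\E_{P\sim Q_\omega}R_P(W)\ge\alpha\varepsilon^q\Big(1-\frac{h_++h_-}2-\frac{b\,\omega(h_+-h_-)}2\Big).
\]
For $u\le u_1$, Lemma~\ref{lem:geom} and \eqref{eq:test} with $X=h_+(W)-h_-(W)$ give
\[
\E[R_P(W)-\OPT(Q_\omega)]\ge\frac{\alpha\varepsilon^q}2\Big(\frac b2-C\,I(u)\Big).
\]
Take $u=c_1\psi_q^{-1}(T^{-1/2})$ with $c_1\le\min\{1,u_1\}$. By Lemma~\ref{lem:I} and the monotonicity of $\psi_q(u)/u$, we have $I(u)\le Cc_1T^{-1/2}$. For a small enough constant $c_1$, the last bracket is thus at least $b/4$. Since $\varepsilon^q=(\alpha/8)^qu$, the excess risk is at least $cu/\sqrt T$, which is a constant multiple of $\rho(T)$.

\medskip
For the other two cases take $p=K+r+1$ and $x$ uniform on the unit sphere of $\R^p$. Let $P^{(j)}$ be the task $y=\langle e_j,x\rangle$ for $1\le j\le p$, and let $P^{(0)}$ be the task $y=0$. Put $c_0=\E|\langle e_1,x\rangle|^q$, and choose a unit vector $\nu=\nu(W)$ in $W^\perp$. The reflection $x\mapsto x-2\langle x,\nu\rangle\nu$ preserves both $\Pi_Wx$ and the law of $x$. It changes the label of $P^{(j)}$ by $2\nu_j\langle x,\nu\rangle$. Since $\frac12(|z-y|^q+|z-y'|^q)\ge|(y-y')/2|^q$,
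\[
R_{P^{(j)}}(W)\ge c_0|\nu_j|^q\ge c_0\nu_j^2.
\]

\emph{Case 2: $r\ge1$ and $a=1$.} Here $\rho(T)=1/T$. For $\omega\in\{1,\dots,p\}$, let $Q_\omega$ give mass $1/(2T)$ to $P^{(\omega)}$ and the rest to $P^{(0)}$. Then $\OPT(Q_\omega)=0$. With probability at least $1/2$, all of $P_1,\dots,P_T$ equal $P^{(0)}$. Given this event, $\omega$ is uniform and independent of $\nu$. So $\E\nu_\omega^2\ge1/(2p)$, and $\E R_P(W)\ge c_0/(4pT)$.

\emph{Case 3: $r=0$.} For $\omega=\pm1$, let $Q_\omega$ give mass $(1+\omega b)/p$ to $P^{(1)}$, mass $(1-\omega b)/p$ to $P^{(2)}$, and mass $1/p$ to each $P^{(j)}$ with $3\le j\le p$. Omitting the least likely coordinate shows that $\OPT(Q_\omega)\le c_0(1-b)/p$. By \eqref{eq:test},
\[
\E R_P(W)\ge\frac{c_0}p\Big(1+b\,\E[\omega(\nu_1^2-\nu_2^2)]\Big)\ge\frac{c_0}p\Big(1-\frac b2\Big).
\]
The excess risk is at least $c_0/(6p\sqrt T)$. \qed

\subsection{The Within-task Term}

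\begin{lem}\label{lem:within}
We have $\mathcal R^*(T,m)\ge c\,\beta_q(m)$.
\end{lem}

\begin{proof}
Let every input be $e_1$. The benchmark can then predict any constant in $[-1,1]$ on each task.

For $q=1$, take independent uniform signs as labels. The learner's expected loss is at least $1$. The best constant on task $t$ has loss $1-|m^{-1}\sum_iy_{t,i}|$, whose expectation is at most $1-c/\sqrt m$ by Khintchine's inequality.

For $q>1$, fix a smooth density on $[1/4,3/4]$ that vanishes at the endpoints and has finite Fisher information $\mathcal I_0$. For each task independently, draw $\vartheta$ from this density, and then i.i.d.\ Bernoulli$(\vartheta)$ labels. We may clip the predictions to $[0,1]$. On this interval the risk $\vartheta(1-z)^q+(1-\vartheta)z^q$ is $q(q-1)$-strongly convex, with minimizer
\[
\phi(\vartheta)=\frac{\vartheta^{1/(q-1)}}{\vartheta^{1/(q-1)}+(1-\vartheta)^{1/(q-1)}}.
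\]
We have $\phi'\ge c$ on $[1/4,3/4]$. The van Trees inequality \citep{GL}, applied to the first $i-1$ labels of the task, states that
\[
\E\big(\hat y_{t,i}-\phi(\vartheta)\big)^2\ge\frac{(\E\phi'(\vartheta))^2}{(i-1)\,\E[1/(\vartheta(1-\vartheta))]+\mathcal I_0}.
\]
The right side is at least $c/i$. By strong convexity, the learner's expected loss at step $i$ exceeds that of the constant $\phi(\vartheta)$ by at least $c/i$. Averaging over $i\le m$ and $t\le T$ gives the claim.
\end{proof}

\end{document}
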